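# The price of finite delay in coding Gaussian sources with memory: sliding versus jumping windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider coding of a stationary Gaussian source under squared error, when each source unit must be reproduced within delay $N$ and the constraints on cumulated rates admit constant-rate transmission. The spectrum is assumed bounded and bounded away from zero. Encoder and decoder may have unlimited memory. For spectra of bounded variation and every positive rate, we show that the least achievable distortion exceeds Shannon's limit by $(1+o(1))\,\theta\ln N/N$, where $\theta$ is the water-filling level. A lapped cosine transform followed by a tree code attains this law. For the same spectra, jumping-window coding attains it if and only if the spectrum has no jump that reaches above the water level. Otherwise jumping windows lose a constant factor, which can be arbitrarily large. For a class of rougher spectra the excess distortion is instead of order $N^{-\beta}$ with $\beta<1$.

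**Keywords:** delayed coding, sliding-window coding, distortion redundancy, Gaussian sources, lapped transforms, Lagrange-multiplier optimization

## 1 INTRODUCTION

In delayed coding, the encoder inspects $N$ later source units before it commits to the present one. Lin and Chen [1] optimize the bit allocation inside such a window under multiple constraints on cumulated rates. They distinguish *sliding-window coding*, in which the window advances by one unit at a time, from *jumping-window coding*, in which it advances by its whole length. Their quantizers are given and their units are coded independently. Two questions lie behind that work. How much distortion does a delay limit cost when the source has memory and any form of dependent coding is allowed? And is a sliding window ever essentially better than a jumping one?

Block codes are the best understood case. For discrete memoryless sources under regularity conditions, Zhang, Yang and Wei [2] show that the excess distortion at block length $N$ is asymptotic to $|D'(R)|\ln N/(2N)$. Yang and Zhang [3] and Fan [4] treat block redundancy on general alphabets. Tian and Kostina [5] treat the Gauss–Markov source under an excess-distortion criterion. A bound for block codes need not hold for all codes of the same delay, however. In lossless coding, sequential codes converge exponentially fast in the delay, while block codes in general converge only polynomially [6].

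Another line of work addresses delay directly. Asnani and Weissman [7] characterize the optimal distortion with finite look-ahead, for memoryless sources, by a dynamic programming equation. For Gaussian sources with memory, Derpich and Østergaard [8] bound the causal and zero-delay rates. Ma and Ishwar [9] show that a finite frame delay can suffice for Gauss–Markov sources when each frame has arbitrarily many independent components; see also [10]. These results do not give the speed at which the optimum approaches Shannon's limit.

In this paper we answer both questions for stationary Gaussian sources whose spectrum is bounded away from zero and has bounded variation. The optimal excess distortion is asymptotic to $\theta\ln N/N$ at every positive rate (Theorem 4.3). Jumping windows attain this exactly when the ideal water-filling filter is continuous (Theorem 4.4). If that filter is discontinuous, they fail even with unlimited use of the past. We also show that some smoothness of the spectrum is needed for the law to hold (Theorem 4.5).

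The main step is a lower bound in which two losses add. One comes from quantizing in finite dimension, and the other from the part of the ideal filter that lies beyond the look-ahead. We obtain it by fixing the code and perturbing the source.

Sec. 2 sets up the model and Sec. 3 proves the lower bound. Sec. 4 constructs the codes and derives the three theorems. Sec. 5 concludes.

## 2 PROBLEM FORMULATION

Let $(X_k)_{k\in\mathbb Z}$ be a real zero-mean stationary Gaussian sequence whose spectral density satisfies $0<S_{\min}\le S(\omega)\le S_{\max}<\infty$. Write $\langle g\rangle$ for the mean of $g$ over $[-\pi,\pi]$, and $\hat x(\omega)=\sum_t x_te^{i\omega t}$. Fix a rate $R>0$ in nats per unit. The water level $\theta$ and Shannon's distortion $D$ are given by [11]

$$R=\big\langle\tfrac12\ln\max(S/\theta,1)\big\rangle,\qquad D=\langle\min(S,\theta)\rangle .$$

Throughout, $c$ and $C$ denote positive constants that depend only on $S$ and $R$.

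A *code of delay $N$* for units $1,\dots,n$ works as follows. At time $k+N$ the encoder, knowing $X_i$ for all $i\le k+N$, emits $b(k)$ bits. The decoder forms $Y_k$ from the bits emitted so far. The complete bit string must determine $Y=(Y_1,\dots,Y_n)$, so timing carries no information. For every source sequence we require

$$L_k\le\sum_{i=1}^k b(i)\le U_k,\qquad k=1,\dots,n. \tag{1}$$

We assume $L_k\le\lfloor kR/\ln2\rfloor\le U_k$ and $U_k=kR/\ln 2+o(k)$. This covers a constant-rate channel with any finite buffer or with none. It follows that $Y$ takes at most $e^{nR+o(n)}$ values.

This is sliding-window coding in its most general form. Put

$$D_N=\limsup_{n\to\infty}\ \inf\ \frac1n\sum_{k=1}^nE(X_k-Y_k)^2,$$

where the infimum is over all such codes. Term a code *jumping-window* if the units are divided in advance into consecutive windows of length at most $N+1$, and each $Y_k$ depends on the source only up to the end of its own window. Dependence on earlier windows is unrestricted. Let $D_N^J\ge D_N$ be the optimum over these codes.

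The *water-filling filter* and its tail energy are

$$h=(1-\theta/S)_+,\qquad e_N=\sum_{j>N}h_j^2,$$

where $h_j=h_{-j}$ are the Fourier coefficients of $h$. We measure smoothness by $\Delta_g(t)=\langle|g(\cdot+t)-g|^2\rangle$. Our main condition is

$$\Delta_S(t)\le C|t|. \tag{2}$$

It holds for every spectrum of bounded variation, because a function $g$ of total variation $\mathrm{TV}(g)$ satisfies

$$\Delta_g(t)\le \mathrm{TV}(g)\,|t|\;\|g(\cdot+t)-g\|_\infty. \tag{3}$$

To apply the Lagrange multiplier method, define for $\vartheta>0$

$$f_\vartheta(\lambda)=\min_{0<d\le\lambda}\{d+\vartheta\ln(\lambda/d)\}=\min(\lambda,\vartheta)+\vartheta\ln\max(\lambda/\vartheta,1),$$

with $f_\vartheta(0)=0$. This function is concave, with derivative $1-(1-\vartheta/\lambda)_+$. Taking $d=\min(S,\theta)$ gives

$$\langle f_\vartheta(S)\rangle\le D+2\vartheta R,\quad\text{with equality for }\vartheta=\theta. \tag{4}$$

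We use the Gaussian rate-distortion theorem [11] in the following form. If $W$ is a standard Gaussian vector, $M$ a matrix and $Y$ any random vector, then

$$2I(W;Y)+E|MW-Y|^2\ge\operatorname{tr}f_1(M^TM). \tag{5}$$

## 3 PROPERTIES OF DELAYED CODES

In the proofs of this section we scale the source so that $\theta=1$. For matrices, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the Frobenius norm and inner product.

By spectral factorization, $X_k=\sum_{j\ge0}g_jW_{k-j}$ with independent standard Gaussian $W_j$. The filter $G=\hat g$ satisfies $|G|^2=S$. Neither $G$ nor $1/G$ has Fourier coefficients of negative index. Moreover $G=e^F$, where $F$ has the Fourier coefficients of $\ln S$ at positive indices and none at negative indices. Hence

$$\Delta_G\le S_{\max}\Delta_F\le S_{\max}\Delta_{\ln S}\le C\Delta_S. \tag{6}$$

Consider a code in which $Y_k$ depends on the source only up to time $k+N_k$, where $0\le N_k\le N$ are fixed numbers. Condition on all $W_j$ with $j\notin[1,n]$, and subtract their contribution to $X_k$ from both $X_k$ and $Y_k$. Our bounds will be uniform in the conditioned values. We may therefore assume that

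- $X=G_nW$, where $W=(W_1,\dots,W_n)$ and $G_n=T_n(G)$ is the Toeplitz matrix $(g_{k-l})$;
- $Y$ is a finite-valued function of $W$ with $H(Y)\le nR+o(n)$;
- $Y_k$ depends only on the $W_l$ with $l\le k+N_k$.

Keep this $Y$ fixed and vary the source matrix. For an $n\times n$ matrix $M$, define the *Lagrangian gap*

$$\Gamma(M)=2H(Y)+E|MW-Y|^2-\operatorname{tr}f_1(M^TM).$$

By (5), $\Gamma(M)\ge0$ for every $M$. Put $Q=E[YW^T]$ and $\Phi(M)=M\eta(M^TM)$, where $\eta(\lambda)=(1-1/\lambda)_+$.

LEMMA 3.1. **(The Stability Property)** *For all $M$ and $\Lambda$,*

$$\Gamma(M+\Lambda)\le\Gamma(M)+2(\Phi(M)-Q,\Lambda)+2\|\Lambda\|^2, \tag{7}$$

$$\sqrt{\Gamma(M+\Lambda)}\le\sqrt{\Gamma(M)}+\sqrt2\,\|\Lambda\|. \tag{8}$$

*Proof.* Let $\psi(\sigma)=\sigma^2-f_1(\sigma^2)$. Its derivative $2\sigma\eta(\sigma^2)$ is 4-Lipschitz. Up to a constant, $\Gamma(M)$ equals $\frac12\operatorname{tr}\psi(\tilde M)-2(Q,M)$, where $\tilde M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. The gradient of the first term is $2\Phi(M)$, the upper right block of $\psi'(\tilde M)$.

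For symmetric $A,B$ with orthonormal eigenpairs $(\alpha_i,x_i)$ and $(\beta_j,y_j)$,

$$\|\psi'(A)-\psi'(B)\|^2=\sum_{i,j}(\psi'(\alpha_i)-\psi'(\beta_j))^2(x_i^Ty_j)^2\le16\|A-B\|^2.$$

So $\nabla\Gamma$ is 4-Lipschitz, which gives (7). Putting $\Lambda=-(\Phi(M)-Q)/2$ in (7) and using $\Gamma\ge0$ gives $\|\Phi(M)-Q\|^2\le2\Gamma(M)$. Now (7) and Cauchy–Schwarz give (8). □

The next lemma is a Gaussian form of the known logarithmic loss of block quantizers; compare [2,4]. We include a proof.

LEMMA 3.2. **(The Granular Loss)** *Let $V$ be standard Gaussian in $\mathbb R^r$, $r\ge4$. Let $A$ be an $r\times r$ matrix with $A^TA\succeq(1+\delta)I$, where $\delta>0$. Every finite-valued function $Z$ of $V$ satisfies*

$$2H(Z)+E|AV-Z|^2\ge\operatorname{tr}f_1(A^TA)+\ln r-C_\delta,$$

*where $C_\delta$ depends only on $\delta$.*

*Proof.* Let $p$ be the density of $AV$, let $P_z$ be its law given $Z=z$, and let $\nu_z$ be the $\mathcal N(z,I)$ density. Since $\operatorname{tr}f_1(A^TA)=r+\ln\det A^TA$, expanding the relative entropies gives

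$$2H(Z)+E|AV-Z|^2-\operatorname{tr}f_1(A^TA)=2\sum_z\Pr(Z=z)\,\mathrm{KL}(P_z\|\nu_z).$$

Fix $z$ and put $\chi=\ln(p/\nu_z)-\ln\Pr(Z=z)$. Then $dP_z/d\nu_z$ equals $e^\chi$ on the cell of $z$ and zero elsewhere.

Under $\nu_z$, in an eigenbasis of $AA^T$, we have $\chi=\sum_i(\alpha_i\xi_i^2+\beta_i\xi_i)+\text{const}$. Here the $\xi_i$ are independent standard Gaussians and $\alpha_i\ge\alpha=\delta/(2+2\delta)$. The characteristic function of $\chi$ thus has modulus at most

$$(1+4\alpha^2t^2)^{-r/4}\le(1+r\alpha^2t^2)^{-1}.$$

By Fourier inversion, the density of $\chi$ under $\nu_z$ is at most $1/(2\alpha\sqrt r)$. Hence $P_z(\chi\le x)\le e^x/(2\alpha\sqrt r)$ for all $x$. Integrating gives $\mathrm{KL}(P_z\|\nu_z)=E_{P_z}\chi\ge\ln(2\alpha\sqrt r)-1$. □

To apply this lemma to a source with memory, we need large subspaces that are localized in time and almost invariant under the source filter. We term them *probes*.

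LEMMA 3.3. **(Existence of Probes)** *Assume (2). There is $\delta>0$ such that the following holds for all large $m$ and all even $r\le cm$. Every interval of $m$ units in $[1,n]$ supports an $r$-dimensional subspace, with orthogonal projection $\Pi$, and a matrix $A=\Pi A\Pi$ such that $A^TA\succeq(1+\delta)\Pi$ and*

$$\|(G_n-A)\Pi\|^2+\|(G_n-A)^T\Pi\|^2\le Cr/m.$$

*Proof.* By translation, take the interval to be $[1,m]$. Let $w(t)=\sqrt{2/m}\sin(\pi t/m)$ there and $w(t)=0$ elsewhere. We have $\sum|w|\le C\sqrt m$, and the second differences of $w$ have absolute sum at most $Cm^{-3/2}$. Summation by parts gives

$$|\hat w(\omega)|^2\le Cm(1+m|\omega|)^{-4},\qquad|\omega|\le\pi. \tag{9}$$

For integers $1\le a\le(m-2)/4$, put $\omega_a=4\pi a/m$ and $v_a(t)=w(t)e^{-i\omega_at}$. Since $w(t)^2=(1-\cos(2\pi t/m))/m$, the $v_a$ and their conjugates form an orthonormal family. Define

$$\varepsilon(\omega)=\int_{-\pi}^{\pi}|G(\omega+t)-G(\omega)|^2\,m(1+m|t|)^{-4}\,dt.$$

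By (2) and (6), $\langle\varepsilon\rangle\le C/m$. As $R>0$, the set $\{S\ge1+\delta\}$ has positive measure for some $\delta>0$. By Markov's inequality, the points of $(0,\pi)$ at which $S\ge1+\delta$ and $\varepsilon\le C/m$ have measure at least $c$, for a suitable $C$. So at least $cm$ of the cells $[\omega_a,\omega_a+4\pi/m)$ contain such a point $\omega'_a$. Select $r/2$ of these cells.

For the selected $a$, let $Av_a=G(\omega_a')v_a$ and $A\bar v_a=\overline{G(\omega_a')}\,\bar v_a$. Let $A$ vanish on the orthogonal complement. Then $A$ is real. Let $\Pi$ project on the span of the real and imaginary parts of the selected $v_a$. We have $A^TA\succeq(1+\delta)\Pi$.

By Parseval's identity and (9),

$$|(G_n-A)v_a|^2\le\big\langle|G-G(\omega_a')|^2\,|\hat w(\cdot-\omega_a)|^2\big\rangle\le C\varepsilon(\omega_a')\le C/m.$$

The same bound holds for $\bar v_a$. It also holds for the transposes, which replace $G$ by $\bar G$. Summing over the $r$ vectors proves the lemma. □

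Now take $J$ intervals of length $m$ in $[1,n]$, with $N$ units between consecutive intervals. Place a probe $(\Pi_j,A_j)$ of dimension $r\ge4$ in the $j$th interval, and let $\Pi_0=I-\sum_{j\ge1}\Pi_j$. Term a matrix *decoupled* if it has the form $M=M_0+\sum_{j\ge1}A_j$ with $M_0=\Pi_0M_0\Pi_0$. No causality or other structure is required of $M_0$.

LEMMA 3.4. **(The Loss-per-Probe Property)** *Every decoupled $M$ satisfies $\Gamma(M)\ge J(\ln r-C)$.*

*Proof.* Put $V_j=\Pi_jW$ and $Z_j=\Pi_jY$ for $0\le j\le J$. The $V_j$ are independent standard Gaussian vectors in their subspaces. For $j\ge1$, the look-ahead from the $j$th interval does not reach the next interval. So $Z_j$ is a function of $V_0,\dots,V_j$. It follows that

$$H(Y)=I(V_0;Y)+H(Y\mid V_0)\ge I(V_0;Z_0)+\sum_{j=1}^JH(Z_j\mid V_0,\dots,V_{j-1}).$$

Also

$$|MW-Y|^2=|M_0V_0-Z_0|^2+\sum_{j=1}^J|A_jV_j-Z_j|^2,$$

and $\operatorname{tr}f_1(M^TM)$ splits in the same way. Apply (5) to the term of index $0$. Apply Lemma 3.2 to the $j$th term, conditionally on $V_0,\dots,V_{j-1}$. □

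We can now prove the lower bound, which we state in the original scale. The matrix $\Lambda$ in its proof is a Lagrange multiplier for the delay constraint. Pricing nonanticipativity in this way is a familiar idea in stochastic programming [12].

THEOREM 3.5. **(The Two-Loss Theorem)** *Consider a code satisfying (1) in which $Y_k$ depends on the source only up to time $k+N_k$, where $0\le N_k\le N$. Put $\bar e=n^{-1}\sum_ke_{N_k}$. As $n\to\infty$ with $N$ fixed,*

$$\tfrac1nE|X-Y|^2\ge D+\tfrac12S_{\min}\bar e-o(1). \tag{10}$$

*If (2) holds and $N$ is large, then also*

$$\tfrac1nE|X-Y|^2\ge D+\frac{\theta\ln N-C\ln\ln N}{N}+\frac12\Big(1-\frac2{\ln N}\Big)S_{\min}\bar e-o(1). \tag{11}$$

*The $o(1)$ terms are uniform over codes.*

*Proof.* Take $\theta=1$. For bounded symbols $a,b$,

$$\|T_n(ab)-T_n(a)T_n(b)\|^2\le\|a\|_\infty^2\sum_j\min(|j|,n)|b_j|^2=o(n).$$

Polynomial approximation then gives $\|\varphi(G_n^TG_n)-T_n(\varphi(S))\|^2=o(n)$ for every continuous $\varphi$. Taking $\varphi=\eta$ gives

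$$\|\Phi(G_n)-T_n(Gh)\|^2=o(n). \tag{12}$$

Taking $\varphi=f_1$, and using (4) and $H(Y)\le nR+o(n)$, gives

$$E|X-Y|^2\ge nD+\Gamma(G_n)-o(n). \tag{13}$$

Call an entry $(k,l)$ *forbidden* if $l>k+N_k$. On such entries $Q_{kl}=E[Y_kW_l]=0$. Let $\Lambda$ agree with $T_n(Gh)$ on some set of forbidden entries and vanish elsewhere. Then $(Q,\Lambda)=0$. Also $\|\Lambda\|\le C\sqrt n$, so (12) gives $(\Phi(G_n),\Lambda)=\|\Lambda\|^2+o(n)$. By (7),

$$\Gamma(G_n)\ge\Gamma(G_n-\Lambda/2)+\tfrac12\|\Lambda\|^2-o(n). \tag{14}$$

Let $\Lambda_0$ be the choice that uses all forbidden entries. Let $F_j$ be the part of the Fourier series of $Gh$ with indices at least $-j$. Then $F_j/G$ has no coefficients below index $-j$, and so

$$\langle|Gh-F_j|^2\rangle\ge S_{\min}\langle|h-F_j/G|^2\rangle\ge S_{\min}e_j.$$

For $j=N_k$, the left side is the squared norm of row $k$ of $\Lambda_0$, apart from truncation at column $n$. The truncations cost $o(n)$ in total. Hence $\|\Lambda_0\|^2\ge nS_{\min}\bar e-o(n)$. Together with (13), (14) and $\Gamma\ge0$, this proves (10).

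For (11), take $m=\lfloor N/\ln N\rfloor$ and $r=2\lfloor m/\ln N\rfloor$. Place intervals of length $m$ with period $N+m$, and keep those contained in $[1,n]$. Their number is $J\ge n/(N+m)-2$. Obtain $\Lambda$ from $\Lambda_0$ by zeroing the rows and columns that lie in these intervals. Each index is covered for at most $m$ of the $N+m$ possible offsets. So some offset gives

$$\|\Lambda\|^2\ge(1-2/\ln N)\|\Lambda_0\|^2. \tag{15}$$

Put a probe in each interval. Let $A=\sum_jA_j$, $\Pi=I-\Pi_0$ and $M=\Pi_0G_n\Pi_0+A$. Then

$$G_n-M=(G_n-A)\Pi+\Pi(G_n-A)\Pi_0,$$

so Lemma 3.3 gives $\|G_n-M\|^2\le CJr/m\le CJ/\ln N$.

Since $\Lambda=\Pi_0\Lambda\Pi_0$, the matrix $M-\Lambda/2$ is decoupled. By (8) and Lemma 3.4,

$$\sqrt{\Gamma(G_n-\Lambda/2)}\ge\sqrt J\Big(\sqrt{\ln r-C}-C/\sqrt{\ln N}\Big).$$

Squaring gives

$$\Gamma(G_n-\Lambda/2)\ge J(\ln r-C)\ge\frac nN(\ln N-C\ln\ln N)-o(n).$$

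Combining this with (13)–(15) and undoing the scaling proves (11). □

## 4 ASYMPTOTICALLY OPTIMAL DELAYED CODES

### 4.1 The basic transform-and-tree algorithm

Fix a frame length $u$, and let $\omega_i=\pi(i+\frac12)/u$ for $0\le i<u$. We use one of two families of basis functions, labeled by $p$:

$$p=1:\quad\phi_i(t)=\sqrt{2/u}\,\cos\big(\omega_i(t+\tfrac12)\big),\qquad0\le t<u;$$

$$p=2:\quad\phi_i(t)=\sqrt{2/u}\,\sin\frac{\pi(t+\frac12)}{2u}\,\cos\big(\omega_i(t+\tfrac{u+1}2)\big),\qquad0\le t<2u.$$

These are the block cosine transform and the modulated lapped transform. In each case the translates by multiples of $u$ form an orthonormal basis of $\ell^2(\mathbb Z)$ [13,14]. *Frame $j$* consists of the $u$ source coefficients whose basis functions end at unit $ju$. In every frame the coefficient variances are $\lambda_i=\langle S|\hat\phi_i|^2\rangle$.

Tree coding, including tree coding of Gaussian transform coefficients, is classical [15,16]. Here it lets the decoder begin before all bits of a group have arrived.

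ALGORITHM 1. **(The Transform-and-Tree Algorithm)**

**S0** (Initialization) *Choose $K$ and $u$ with $(K+3)u\le N$, and put $\ell=Ku$. Choose $\theta'$ so that $\sum_{i<u}\frac12\ln\max(\lambda_i/\theta',1)=uR$. Fix $b(k)$ so that $\sum_{i\le k}b(i)=\lfloor kR/\ln2\rfloor$.*

**S1** (Grouping) *Group $g\ge1$ consists of frames $gK+1,\dots,(g+1)K$. Assign it the slots $k\in(g\ell-3u,(g+1)\ell-3u]$. Let $B_j$ be the number of bits in its first $\min(j+1,K)u$ slots. Reproduce frames $1,\dots,K$ by zero.*

**S2** (Tree search) *Encode the group by the nearest word of the tree code in Lemma 4.2 below, scaled by $\sqrt{\theta'}$. In this code the $j$th frame depends only on the first $B_j$ bits.*

**S3** (Reproduction) *Apply the inverse transform to the decoded frames.*

Constraint (1) holds by S0. Group $g$ is known at time $(g+1)\ell$, and its first bits are due at time $g\ell-3u+1+N$, which is later. Its $j$th frame is decoded by slot $(gK+j-2)u$, before any unit needs it. So the code has delay $N$. For $p=1$ it is a jumping-window code with windows of length $\ell$. Note also that $S_{\min}e^{-2R}\le\theta'\le S_{\max}$.

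### 4.2 Loss in the transform

Put $h'=(1-\theta'/S)_+$. This is a Lipschitz function of $S$, so $\Delta_{h'}\le C\Delta_S$. For a bounded even function $a$, define

$$\mathcal E_p(a)=u^2\int_0^\pi(1+ut)^{-2p}\sqrt{\Delta_a(t)\Delta_S(t)}\,dt.$$

LEMMA 4.1. **(The Transform Loss)** *We have*

$$\sum_{i<u}\min(\lambda_i,\theta')\le uD+C\mathcal E_p(h'),\qquad|\theta'-\theta|\le C\sqrt{\mathcal E_p(S)/u}.$$

*Proof.* Each $\rho_i=|\hat\phi_i|^2/\pi$ is a probability density on $[0,\pi]$. Write $E_i$ and $\mathrm{Cov}_i$ for its mean and covariance, so that $\lambda_i=E_iS$. Completeness of the basis gives $\sum_i|\hat\phi_i|^2=u$, and hence $\sum_iE_ia=u\langle a\rangle$.

Summing by parts $p$ times, as for (9), gives $\rho_i(\omega)\le Cu(1+u|\omega-\omega_i|)^{-2p}$. It follows that

$$\sum_i\rho_i(\omega)\rho_i(\omega')\le Cu^2(1+u|\omega-\omega'|)^{-2p}.$$

Write $\mathrm{Cov}_i(a,S)$ as half the mean of $(a(\omega)-a(\omega'))(S(\omega)-S(\omega'))$ over two independent frequencies. Cauchy–Schwarz at each fixed value of $\omega-\omega'$ then gives

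$$\sum_i\mathrm{Cov}_i(a,S)\le C\mathcal E_p(a). \tag{16}$$

By concavity, $f_{\theta'}(\lambda_i)-f_{\theta'}(S)\le(1-h')(\lambda_i-S)$. Using (4) and the choice of $\theta'$,

$$\sum_i\min(\lambda_i,\theta')-uD\le\sum_i\big[f_{\theta'}(\lambda_i)-E_if_{\theta'}(S)\big]\le\sum_i\mathrm{Cov}_i(h',S).$$

With (16), this proves the first claim.

Let $R(\vartheta)=\langle\frac12\ln\max(S/\vartheta,1)\rangle$. By (16) with $a=S$,

$$|R(\theta')-R|\le\frac Cu\sum_iE_i|S-\lambda_i|\le C\sqrt{\mathcal E_p(S)/u}.$$

The function $R(\vartheta)$ is nonincreasing, and its slope is at most $-c$ near $\theta$ because $R>0$. Since $\theta'$ is bounded, the second claim follows. □

### 4.3 Loss in the tree code

Let $\xi\in\mathbb R^\ell$ be the coefficient vector of one group, divided by $\sqrt{\theta'}$. It is Gaussian with covariance at most $CI$. Its components need not be independent. Put $q_i=\max(E\xi_i^2,1)$. By S0 and S1, the sum of $\frac12\ln q_i$ over each frame is $uR$, and

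$$|B_j\ln2-\min(j+1,K)uR|\le\ln2.$$

LEMMA 4.2. **(The Tree-Code Loss)** *Let $\ell$ be large and $K\le\ln\ell$. There is a code of $B_K$ bits whose $j$th frame depends only on the first $B_j$ bits, and whose nearest word $\xi^*$ satisfies*

$$E|\xi-\xi^*|^2\le\sum_i\min(E\xi_i^2,1)+\ln\ell+C.$$

*Proof.* For each $j$ and each string of $B_j$ bits, draw an independent reproduction of frame $j$ with independent $\mathcal N(0,q_i-1)$ components. Each of the $2^{B_K}$ leaves then carries a word $y$ with the same product law $\mathsf P$.

For fixed $x\in\mathbb R^\ell$, put

$$\imath_i=\tfrac12\ln q_i+\frac{x_i^2}{2q_i}-\frac{(x_i-y_i)^2}2.$$

Let $I_j$ be the sum of the $\imath_i$ over the first $j$ frames. Each $e^{\imath_i}$ has mean one under $\mathsf P$, so $\mathsf P_x=e^{I_K}\mathsf P$ is a probability law. Under it the $x_i-y_i$ are independent $\mathcal N(x_i/q_i,a_i)$, where $a_i=1-1/q_i$. The mean of $I_j$ under $\mathsf P_x$ is

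$$\mu_j(x)=juR+\tfrac12\sum_{i\le ju}a_i(x_i^2/q_i-1).$$

At $x=\xi$ the last sum is a centered Gaussian quadratic form with bounded operator norm. So $\zeta=|\mu_K(\xi)-\ell R|/\sqrt\ell$ satisfies $E\zeta^2\le C$.

Call $x$ *regular* if $\sum|x_i|^3\le C\ell$ and $|\mu_j(x)-juR|\le\sqrt\ell\ln\ell$ for all $j$. Gaussian concentration for quadratic forms and for the $\ell^3$ norm shows that $\xi$ is irregular with probability $O(\ell^{-10})$. Fix a regular $x$. Let $\gamma=\ell R-v$ with $0\le v\le\ln^3\ell$.

*A local estimate.* Tilt $\mathsf P_x$ further by $e^{tI_K}$, with $|t|\le\frac12$. Then $x_i-y_i$ is Gaussian with variance $a_i/(1+ta_i)$ and mean at most $2|x_i|$ in modulus. We have $\sum a_i^2\ge c\ell$, because the $q_i$ are bounded and $\sum\ln q_i=2\ell R$. So the variance of $I_K$ lies between $c\ell$ and $C\ell$. The third absolute central moments of its summands total at most $C\ell$.

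We can therefore choose $t$, with $|t|\le C|\gamma-\mu_K|/\ell$, so that the tilted mean of $I_K$ is $\gamma$. By the Berry–Esseen theorem [17], the tilted distribution function of $I_K$ is within $C/\sqrt\ell$ of a normal one. For a large enough constant $C_1$, the interval $[\gamma,\gamma+C_1]$ thus has tilted probability at least $\ell^{-1/2}$. The normalizing factor of the tilt is at least $e^{t\mu_K}$, by Jensen's inequality. Undoing the tilt gives

$$\mathsf P_x(\gamma\le I_K\le\gamma+C_1)\ge c\ell^{-1/2}e^{-t(\gamma-\mu_K)}\ge c\ell^{-1/2}e^{-C\zeta^2}. \tag{17}$$

*Counting good leaves.* Call a word *good* if $\gamma\le I_K\le\gamma+C_1$ and $I_j\le(j+\frac12)uR$ for all $j<K$. By the same variance bounds and Chernoff's inequality, the latter conditions fail with $\mathsf P_x$-probability at most $Ke^{-cu^2/\ell}$. This is negligible beside (17), because $\zeta\le\ln\ell$ and $u\ge\ell/\ln\ell$. So the number $\mathcal Z$ of good leaves satisfies

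$$E\mathcal Z\ge2^{B_K}e^{-\gamma-C_1}\mathsf P_x(\text{good})\ge c\exp\big(v-\tfrac12\ln\ell-C\zeta^2\big).$$

Condition on the word of one good leaf. Leaves that share no frame with it are independent of it, and contribute at most $E\mathcal Z$ good leaves on average. For $1\le j<K$, at most $2^{B_K-B_j}\le4e^{\ell R-(j+1)uR}$ leaves share exactly its first $j$ frames. By Markov's inequality applied to $e^{I_K-I_j}$, each of these is good with probability at most $e^{(j+1/2)uR-\gamma}$. Together they contribute at most $4Ke^{v-uR/2}\le1$.

Hence $E\mathcal Z^2\le E\mathcal Z(2+E\mathcal Z)$, and Chebyshev's inequality gives $\Pr(\mathcal Z=0)\le2/E\mathcal Z$.

*The mean distortion.* Let $\Theta=\ell R-\max I_K$, the maximum being over leaves. We have shown, for regular $x$, that

$$\Pr(\Theta>v\mid\xi=x)\le C\exp\big(\tfrac12\ln\ell+C\zeta^2-v\big),\qquad0\le v\le\ln^3\ell.$$

In particular, the event that $\xi$ is irregular or $\Theta>\ln^3\ell$ has probability $O(\ell^{-10})$. We always have $\Theta\le\frac12|\xi-y|^2$ for the word $y$ of a fixed leaf, and this bound has second moment $O(\ell^2)$. By Cauchy–Schwarz, that event contributes at most $C$ to $E\Theta$. Integrating the tail bound on its complement gives

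$$E\Theta\le\tfrac12\ln\ell+CE\zeta^2+C\le\tfrac12\ln\ell+C.$$

Finally, $|\xi-\xi^*|^2=\sum\xi_i^2/q_i+2\Theta$. So the claim holds on average over trees, and hence for some tree. □

Since the transform is orthonormal, Lemmas 4.1 and 4.2 show that the long-run distortion of Algorithm 1 is at most

$$D+\frac{C\mathcal E_p(h')}{u}+\theta'\,\frac{\ln\ell+C}{\ell}. \tag{18}$$

### 4.4 Sliding and jumping windows compared

In this subsection we always take $u=\lfloor N/(K+3)\rfloor$.

THEOREM 4.3. **(The Sliding-Window Law)** *Let $S$ be bounded, bounded away from zero, and satisfy (2). For every $R>0$ and all large $N$,*

$$-C\frac{\ln\ln N}N\le D_N-D-\frac{\theta\ln N}N\le C\frac{\sqrt{\ln N}}N.$$

*Proof.* The lower bound follows from (11). For the upper bound use the lapped transform, $p=2$. By (2), both $\mathcal E_2(S)$ and $\mathcal E_2(h')$ are at most $Cu^2\int_0^\pi t(1+ut)^{-4}dt\le C$. So $\theta'=\theta+O(u^{-1/2})$. Take $K=\lceil\sqrt{\ln N}\rceil$. Then $\ell=N(1-O(1/K))$, and (18) gives

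$$D_N\le D+\frac{CK}N+\frac{\theta\ln N}N\Big(1+\frac CK\Big).\qquad\square$$

THEOREM 4.4. **(The Jumping-Window Dichotomy)** *Let $S$ have bounded variation and be bounded away from zero, and let $R>0$. Let $\kappa=\sum_\omega(h(\omega+)-h(\omega-))^2$, summed over one period. Then $D_N^J-D=O(\ln N/N)$, and*

$$\liminf_{N\to\infty}\frac{D_N^J-D}{D_N-D}\ge1+\frac{S_{\min}\,\kappa}{8\pi^2\theta}. \tag{19}$$

*The ratio tends to $1$ if and only if $\kappa=0$.*

*Proof.* Wiener's theorem [18] states that the squared moduli of the Fourier–Stieltjes coefficients $\int e^{-ij\omega}d\mu$ of a finite measure converge, in Cesàro mean, to the sum of its squared atoms. Applied to the signed measure $dh$, it gives

$$\frac1m\sum_{j=1}^mj^2h_j^2\to\frac{\kappa}{4\pi^2}.$$

Summation by parts gives $me_m\to\kappa/(4\pi^2)$.

In a jumping window of length $m\le N+1$, we may take the $N_k$ to be $m-1,\dots,1,0$. Since $e_j$ is nonincreasing,

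$$\liminf_{n\to\infty}\bar e\ge\frac1{N+1}\sum_{j=0}^Ne_j=\Big(\frac\kappa{4\pi^2}+o(1)\Big)\frac{\ln N}N.$$

Now (11) and Theorem 4.3 give (19).

For the upper bounds use $p=1$ with $K$ fixed. By (2), both $\mathcal E_1(S)$ and $\mathcal E_1(h')$ are $O(\ln u)$. So $\theta'\to\theta$, and (18) gives $D_N^J-D=O(\ln N/N)$.

Suppose $\kappa=0$. Then $h$ agrees almost everywhere with a continuous function. Let $\operatorname{osc}(t)$ be its modulus of continuity. The variation of $h'$ is at most $C$, and $\|h'-h\|_\infty\le C|\theta'-\theta|$. By (3),

$$\Delta_{h'}(t)\le C|t|\big(\operatorname{osc}(t)+|\theta'-\theta|\big).$$

Hence $\mathcal E_1(h')=o(\ln u)$. By (18),

$$\limsup_{N\to\infty}\frac N{\ln N}(D_N^J-D)\le\theta\Big(1+\frac3K\Big).$$

Since $K$ is arbitrary, the ratio tends to $1$. □

For example, let the source be a flat multiband signal in white noise, with the water level between the two spectral levels. Each band edge adds the same amount to $\kappa$. Splitting a fixed total bandwidth into more bands leaves $\theta$, $D$ and the leading term of $D_N-D$ unchanged. The right side of (19), however, grows without bound.

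Condition (2) cannot be weakened to $\Delta_S(t)\le C|t|^\beta$ for any $\beta<1$, as the last result shows.

THEOREM 4.5. **(The Rough-Spectrum Law)** *Let $S$ be bounded and bounded away from zero, let $R>0$, and let $0<\beta<1$. Suppose that $\Delta_S(t)\le Ct^\beta$ and $\Delta_h(t)\ge ct^\beta$ for small $t>0$. Then $D_N-D$ and $D_N^J-D$ are both of exact order $N^{-\beta}$.*

*Proof.* With $p=1$ and $K$ fixed, $\mathcal E_1(h')\le Cu^{1-\beta}$. So (18) gives the upper bound for $D_N^J$, and hence for $D_N$.

We have $\Delta_h(t)=8\sum_{j\ge1}h_j^2\sin^2(jt/2)$. In particular, $\Delta_h(1/N)\ge N^{-2}\sum_{j=1}^Nj^2h_j^2$. For $0<\epsilon<1$ it follows that

$$c(\epsilon/N)^\beta\le\Delta_h(\epsilon/N)\le8e_N+2\epsilon^2\Delta_h(1/N)\le8e_N+C\epsilon^2N^{-\beta}.$$

A small fixed $\epsilon$ gives $e_N\ge cN^{-\beta}$. The lower bound now follows from (10) with $N_k=N$. □

The hypotheses hold, for instance, for $S(\omega)=s_0+\sum_{j\ge0}2^{-j\beta/2}\cos(2^j\omega)$ with $s_0$ large and $\theta\le S_{\min}$. Here $\Delta_S(t)$ is of exact order $t^\beta$, and $h$ is a bi-Lipschitz function of $S$.

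## 5 CONCLUSION

We determined the leading cost of a delay limit, over all codes and at every positive rate, for Gaussian sources whose spectrum has bounded variation and is bounded away from zero. The cost is $\theta\ln N/N$. It is attained at constant bit rate, so loosening the intermediate constraints in (1) does not change the leading term. Jumping windows attain it exactly when the water-filling filter is continuous.

When that filter has a jump, we found the order of the jumping-window loss and a lower bound on its constant, but not the exact constant. Spectra with zeros or poles are not covered. The tree search in Algorithm 1 is exhaustive, and we make no claim about its computational cost.
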